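# Optimal Capacity and Lifetime Transitions in Continuous Dense Associative Memory at Bounded Force

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M=e^{\alpha N}$ memories on the $N$-sphere, with overdamped dynamics at temperature $T$ and a root-mean-square force per neuron of at most $F$. Instead of fixing a kernel, we optimize over all force fields. The capacity is $\alpha_c=\frac12\ln(1+F^2/T^2)$: above it, almost all memories are lost in bounded mean time, whatever the patterns and the readout. Below it, for independent uniform patterns and nearest-pattern readout, we determine the exact exponential growth rate of the longest attainable lifetime of a typical memory. We do this twice, once over all force fields and once over all energy functions. The two rates agree if and only if $\alpha\ge\frac12\ln(1+F^2/4T^2)$. At every smaller positive load, a network that breaks detailed balance keeps almost all its memories exponentially longer than any energy-based network with the same force bound.

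## 1 Introduction

Since Hopfield (1982), associative memories have usually been designed by choosing an energy function. Sharper interactions raised the capacity from linear to polynomial (Krotov and Hopfield, 2016) and then to exponential (Demircigil et al., 2017; Ramsauer et al., 2021). For the log-sum-exp (LSE) energy, Lucibello and Mézard (2024) computed the zero-temperature threshold.

Petrova, Polyachenko and State (2026a) studied finite temperature for LSE and for the log-sum-ReLU (LSR) energy of Hoover et al. (2025). They separated a kernel-dependent energy from a geometric entropy fixed by the sphere, and asked which limits on retrieval come from the model and which from the geometry. A sequel (2026b) replaced their Gaussian approximation of the overlaps by the exact density and treated the loss of an LSE memory as Kramers escape. These works analyze given energies. To identify what geometry alone imposes, one has to optimize over all networks.

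This optimization needs a budget, because multiplying the energy by a constant is the same as cooling the bath. We bound the force per neuron by $F$. LSE satisfies the bound with $F=1$ at every sharpness. We allow every force field within the budget, whether or not it derives from an energy.

The closest mathematical work concerns trapping a diffusion with a bounded drift. Among Euclidean domains of given volume, the best trap is a ball with an inward radial drift (Hamel, Nadirashvili and Russ, 2006; Lu and Steinerberger, 2019). Our capacity converse is a spherical version of this fact, proved by Talenti's (1976) method. It plays the role of Shannon's (1959) cone-packing bound for the Gaussian channel. The cell of a random pattern is, however, a polytope with exponentially many faces, and at low load this bound is not attained.

Nonequilibrium driving is known to stabilize particular memory models (Behera et al., 2023; Du et al., 2024; Stahl and Lake, 2026). Such results leave open whether a better energy function would do equally well. We compare the best driven network with the best energy function at equal force.

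We prove (i) the capacity $\frac12\ln(1+F^2/T^2)$; (ii) exact optimal lifetime exponents, for random patterns with nearest-pattern readout, over all networks and over energy-based networks; and (iii) a sharp load below which every energy function is exponentially suboptimal in that setting. Results (ii) and (iii) are the main contribution. We know of no earlier determination of either exponent.

**Paper outline.** Section 2 defines the networks. Section 3 develops the entropy and crosstalk estimates. Section 4 states the theorems and derives the phase diagram, and Section 5 concludes. Appendices A–D contain the remaining proofs.

## 2 Dense Associative Memory networks with bounded force

We rescale the sphere $\|x\|^2=N$ to the unit sphere $S\subset\mathbb R^N$, with uniform probability measure $\sigma$ and geodesic distance $d$. In units of time $1/T$, the dynamics has generator

$$L=\frac1N\Delta+b\cdot\nabla,\qquad |b(x)|\le\kappa:=F/T. \tag{1}$$

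A **network** is any Borel tangent field $b$ satisfying this bound. The diffusion $X_t$ is well defined by Girsanov's theorem. The network is **energy-based** if $b=-\nabla U$ for a $\kappa$-Lipschitz function $U$. It then satisfies detailed balance for the Gibbs weight $e^{-NU}$, and its Hamiltonian is $H=NTU$. Networks may depend on the patterns in any way.

Let $M=\lfloor e^{\alpha N}\rfloor$, with $\alpha,\kappa>0$ fixed as $N\to\infty$. Except in Theorem 1, the patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $S$, and the readout is the nearest pattern. Memory $\mu$ is then read correctly in the cell

$$V_\mu=\{x:\ x\cdot\xi^\mu>x\cdot\xi^\nu\ \text{ for all }\nu\ne\mu\}.$$

With $\tau_\mu$ the exit time from $V_\mu$, the **lifetime** of the memory is $\mathcal L_\mu=\sup_x\mathbb E_x\tau_\mu$.

A class of networks has **optimal exponent** $E$ if, for every $\varepsilon>0$, both of the following hold with probability tending to one over the patterns:

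- **(U)** Every network in the class has $\mathcal L_\mu\le e^{N(E+\varepsilon)}$ for every $\mu$.
- **(A)** Some network in the class has $\mathcal L_\mu\ge e^{N(E-\varepsilon)}$ for all but $o(M)$ indices $\mu$.

We use the abbreviations

$$a=e^{-\alpha}=\sin\theta_\alpha,\qquad R=\cos\theta_\alpha,\qquad \cot\theta_T=\kappa,$$

with both angles in $(0,\pi/2)$. Thus $\alpha<\alpha_c:=\frac12\ln(1+\kappa^2)$ is equivalent to $\theta_T<\theta_\alpha$. Positive constants $C,c_0$ do not depend on $N$ and may change from line to line.

## 3 Statistical Mechanics of Escape

### 3.1 Geometric Entropy and the Barrier

States at angle $\theta$ from a fixed point have entropy density $\ln\sin\theta$. This is the geometric entropy $\frac12\ln(1-\phi^2)$ at alignment $\phi=\cos\theta$. Combining it with the largest permitted energy slope gives

$$\Phi(\theta)=\kappa(\theta-\theta_T)-\ln\frac{\sin\theta}{\sin\theta_T},\qquad \Psi(s)=\kappa s+\ln\cos s. \tag{2}$$

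The function $\Phi$ is strictly convex, with minimum $0$ at $\theta_T$. Also $\Psi(s)=\Phi(\frac\pi2)-\Phi(\frac\pi2-s)$. Write $\Phi_+(\theta)=\Phi(\max\{\theta,\theta_T\})$.

**Lemma 1.** For every $\varepsilon>0$ there is $t_0$ such that the following holds for large $N$, for every network and every $m\in S$. If $d(X_0,m)=\theta_1\le\theta_2\le\pi/2$, then $X$ reaches distance $\theta_2$ from $m$ by time $t_0$ with probability at least $e^{-N[\Phi_+(\theta_2)-\Phi_+(\theta_1)+\varepsilon]}$.

*Proof.* Choose a smooth $g_0$ that vanishes near $0$ and satisfies $\Phi_+'\le g_0\le\Phi_+'+\varepsilon$. Put $g=g_0+\varepsilon\sin\theta$ and $Y=\exp(N\int_0^\theta g)$, where $\theta=d(x,m)$. Then $Y$ is smooth, and for $\theta\le\pi/2$,

$$LY/Y\ge Ng\,(g+\cot\theta-\kappa)-C\ge N\varepsilon\sin\theta\,\max\{\varepsilon\sin\theta,\cot\theta-\kappa\}-C\ge c_0N.$$

So $e^{-c_0Nt}Y(X_t)$ is a submartingale until distance $\theta_2$ is reached. By optional stopping, the probability in question is at least $\exp(-N\int_{\theta_1}^{\theta_2}g)-e^{-c_0Nt_0}$. Take $t_0$ large and rename $\varepsilon$. ∎

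### 3.2 Crosstalk, Uniformly over States

An optimized network can steer toward unusual states. We therefore need crosstalk estimates that hold at all states simultaneously.

**Lemma 2.** For every small $\varepsilon>0$ there is $K$ such that, with probability tending to one, the following hold for every projection $\Pi:\mathbb R^N\to\mathbb R^2$ onto an orthonormal pair.

- (a) Every $z$ with $|z|\le R$ is within $\varepsilon$ of some $\Pi\xi^\nu$.
- (b) At most $K$ patterns have $|\Pi\xi^\nu|>R+\varepsilon$.
- (c) At most $e^{\hat\varepsilon N}$ patterns have $|\Pi\xi^\nu|\ge R-\varepsilon$, where $\hat\varepsilon=\alpha+\frac12\ln(1-(R-2\varepsilon)^2)$ tends to $0$ with $\varepsilon$.

*Proof.* There is a family of $e^{CN}$ projections that approximates every $\Pi$ within $\varepsilon/4$ in operator norm. For a fixed projection, $\Pi\xi^\nu$ has density $\frac{N-2}{2\pi}(1-|z|^2)^{(N-4)/2}$.

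A disc of radius $\varepsilon/4$ centered in $\{|z|\le R\}$ contains at least $e^{c_0N}$ projected patterns on average. It is therefore empty with probability at most $\exp(-e^{c_0N})$.

The mean number beyond radius $R+\varepsilon/2$ is at most $e^{-c_0N}$. So that number exceeds $K$ with probability at most $e^{-c_0KN}$.

The mean number beyond radius $R-3\varepsilon/2$ is exponentially smaller than $e^{\hat\varepsilon N}$. Chernoff's bound gives a doubly exponentially small probability of exceeding $e^{\hat\varepsilon N}$.

Take $K$ large, and use a union bound over the family and over a finite $\varepsilon/4$-net of disc centers. ∎

Fix a target $\xi=\xi^\mu$. Its cell is $V=\{x:x\cdot m_\nu>0\text{ for all }\nu\ne\mu\}$, where $m_\nu=(\xi-\xi^\nu)/|\xi-\xi^\nu|$. Write

$$x=\cos\theta\,\xi+\sin\theta\,n,\qquad \xi^\nu=\cos2\delta\,\xi+\sin2\delta\,e,\qquad \cos\psi=e\cdot n,$$

with unit vectors $n,e\perp\xi$. Let $\Pi_x$ be the projection onto $(\xi,n)$, with $n$ arbitrary if $x=\pm\xi$. Then $z=\Pi_x\xi^\nu=(\cos2\delta,\sin2\delta\cos\psi)$, and

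$$1-|z|^2=\sin^22\delta\,\sin^2\psi,\qquad x\cdot m_\nu=\ell(\theta,z):=\frac{(1-z_1)\cos\theta-z_2\sin\theta}{\sqrt{2(1-z_1)}}. \tag{3}$$

### 3.3 The Margin

Define

$$r(\theta)=\sin s(\theta)=\min_{|z|\le R}\ell(\theta,z). \tag{4}$$

For $\theta\le\theta_\alpha$, the margin $s(\theta)$ is the limiting distance from a typical state at angle $\theta$ to the boundary of the cell. Put

$$c=-s'(\theta),\qquad h_0=\cot\theta,\qquad h_1=\tan s(\theta),\qquad \rho=\frac{h_0-ch_1}{1-c}.$$

**Lemma 3.** The function $r$ is smooth, with $r'<0$ on $(0,\pi)$, $r(0)=\sin(\theta_\alpha/2)$ and $r(\theta_\alpha)=0$. For $0<\theta\le\theta_\alpha$, the minimizer in (4) has $|z|=R$ and $z_2\ge0$, and:

- (a) $2c^2+ch_0h_1=1$ and $0<c\le1/\sqrt2$;
- (b) $h_1\le ch_0$ and $r(\theta)\le r(0)\cos\theta$;
- (c) $\rho$ is strictly decreasing, $\rho>h_0$, and $\rho(\theta_\alpha)=(2+\sqrt2)\cot\theta_\alpha$.

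The proof is in Appendix A.

## 4 Retrieval and Lifetime Transitions

### 4.1 Capacity

**Theorem 1.** Let $D_1,\dots,D_M$ be any disjoint open subsets of $S$, and take any network. For all but $M/N$ of these sets, the mean exit time from every starting point is at most

- a constant $C(\alpha,\kappa)$, if $\alpha>\alpha_c$;
- $e^{N(\Phi(\theta_\alpha)+o(1))}$, if $\alpha\le\alpha_c$.

Both bounds hold for large $N$, uniformly in the sets and the network.

The proof is in Appendix B. Theorem 3 below gives exponential lifetimes at every $\alpha<\alpha_c$, so $\alpha_c$ is the capacity.

In particular, exponential lifetimes at load $\alpha$ require $F>T\sqrt{e^{2\alpha}-1}$. No bounded force holds a positive load at all temperatures. The unregularized LSR energy falls outside this statement because its force diverges at the edge of its support.

### 4.2 The Optimal Lifetime over All Networks

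For $\alpha<\alpha_c$, define

$$E_*=\min_{\theta_T\le\theta\le\theta_\alpha}\big[\Phi(\theta)+\Psi(s(\theta))\big]. \tag{5}$$

This is the cost of moving radially to angle $\theta$ and then crossing to the nearest face.

The derivative of the bracket is $(\kappa-h_0)-c(\kappa-h_1)=(1-c)(\kappa-\rho)$. By Lemma 3(c), it is negative at $\theta_T$ and changes sign at most once. Hence the minimizer $\theta_*$ is unique, $\theta_*>\theta_T$, and

$$\theta_*=\theta_\alpha\iff\kappa\le(2+\sqrt2)\cot\theta_\alpha. \tag{6}$$

The single sign change also gives

$$E_*=\int_{\theta_T}^{\theta_\alpha}\omega(\theta)\,d\theta,\qquad \omega=\min\{\kappa-h_0,\ c(\kappa-h_1)\}. \tag{7}$$

Here $\omega>0$ on $(\theta_T,\theta_\alpha]$, since $h_1<h_0<\kappa$ there.

**Theorem 2.** Let $0<\alpha<\alpha_c$. The class of all networks has optimal exponent $E_*$.

Moreover, fix $\varepsilon>0$ and $\theta_0\in[0,\theta_\alpha)$. The network in (A) can be chosen so that, started from a uniformly random cue at angle $\theta_0$ from $\xi^1$, it stays in $V_1$ until time $e^{N(E_*-\varepsilon)}$. This holds with probability tending to one over the patterns, the cue and the noise.

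The proof is in Appendix C.

### 4.3 The Optimal Lifetime over Energy Functions

The answer for energy functions is a variational problem on the two-sphere. Write

$$q(\vartheta,\psi)=(\cos\vartheta,\ \sin\vartheta\cos\psi,\ \sin\vartheta\sin\psi),\qquad m_\delta=(\sin\delta,-\cos\delta,0).$$

For $\delta\in(0,\pi/2)$ with $\sin2\delta\ge a$, define $\psi_\delta\in(0,\pi/2]$ by $\sin\psi_\delta=a/\sin2\delta$. Let

$$\mathcal Q_\delta=\{q=q(\vartheta,\psi):\ 0<\vartheta<\pi,\ \ 0<\psi\le\psi_\delta,\ \ q\cdot m_\delta\le0\}.$$

With $p=q(\theta,\psi_\delta)$, set

$$G(\theta)=\inf_{\delta,\ q\in\mathcal Q_\delta}\Big[\kappa\,d(p,q)-\ln\frac{q_3}{p_3}\Big],\qquad E_{\rm eq}=\sup_{0<\theta\le\theta_\alpha}G(\theta). \tag{8}$$

We call the bracket the *cost* of $(\delta,q)$. It is the largest possible energy rise from $p$ to $q$, minus the entropy gained in the remaining directions.

**Theorem 3.** Let $0<\alpha<\alpha_c$. The class of energy-based networks has optimal exponent $E_{\rm eq}$, and $E_{\rm eq}>0$.

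The proof, in Appendix D, uses three facts about $G$.

First, take $\delta_*$ with $\sin\delta_*=a/\sqrt2$. Then $q(\theta_\alpha,\psi_{\delta_*})\cdot m_{\delta_*}=0$, so $G(\theta_\alpha)\le0$. The triangle inequality now gives, for $\theta\le\theta'\le\theta_\alpha$,

$$G(\theta)\le G(\theta')+\Phi(\theta')-\Phi(\theta),\qquad G(\theta)\le\Phi(\theta_\alpha)-\Phi(\theta). \tag{9}$$

Second, for $q=q(\vartheta,\psi)$,

$$q\cdot m_\delta\le0,\quad \vartheta\le\theta_\alpha\quad\Longrightarrow\quad\cos\psi>0\ \text{ and }\ \sin2\delta\sin\psi\le\sin\vartheta. \tag{10}$$

The first conclusion follows from $q\cdot m_\delta=\sin\delta\cos\vartheta-\cos\delta\sin\vartheta\cos\psi$. For the second, the point $(\cos2\delta,\sin2\delta,0)$ is within angle $\vartheta$ of $q$. Its distance from the plane spanned by $q$ and $(1,0,0)$ is $\sin2\delta\sin\psi$.

Third, at $\theta=\theta_T$ the inequality $d(p,q)\ge\vartheta-\theta_T$ shows that the cost is at least $\Phi(\vartheta)-\ln(\sin\psi/\sin\psi_\delta)$. Using (10) for $\vartheta\le\theta_\alpha$, and $\psi\le\psi_\delta$ otherwise, we get

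$$E_{\rm eq}\ge G(\theta_T)\ge\min_{0<\vartheta\le\theta_\alpha}\Big[\Phi(\vartheta)+\ln\frac a{\sin\vartheta}\Big]>0. \tag{11}$$

### 4.4 Phase Diagram

Let

$$\alpha_1=\frac12\ln\Big(1+\frac{\kappa^2}4\Big),\qquad \alpha_2=\frac12\ln\Big(1+\frac{\kappa^2}{(2+\sqrt2)^2}\Big).$$

**Theorem 4.** The optimal exponents compare as follows.

| Load | Exponents |
|---|---|
| $\alpha_1\le\alpha<\alpha_c$ | $0<E_{\rm eq}=E_*=\Phi(\theta_\alpha)$ |
| $\alpha_2\le\alpha<\alpha_1$ | $0<E_{\rm eq}<E_*=\Phi(\theta_\alpha)$ |
| $0<\alpha<\alpha_2$ | $0<E_{\rm eq}<E_*<\Phi(\theta_\alpha)$ |

Thus, for $\alpha<\alpha_1$ and with probability tending to one, a single network keeps almost all memories $e^{c_0N}$ times longer than any energy-based network keeps any memory. For $\alpha\ge\alpha_2$, Theorem 1 shows that no other choice of patterns or readout improves on $E_*$.

*Proof.* Theorems 2 and 3 give $E_{\rm eq}\le E_*$, and (5) gives $E_*\le\Phi(\theta_\alpha)$. Since $\cot\theta_\alpha=\sqrt{e^{2\alpha}-1}$, the comparison of $E_*$ with $\Phi(\theta_\alpha)$ is (6).

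**Case $\alpha\ge\alpha_1$.** Here $\kappa\le2\cot\theta_\alpha$. The bracket in (11) has derivative $\kappa-2\cot\vartheta\le0$, so $E_{\rm eq}\ge\Phi(\theta_\alpha)$.

**Case $\alpha_2\le\alpha<\alpha_1$.** Fix $\theta'\in(\theta_T,\theta_\alpha)$, and take $\delta=\delta_*$ and $p=q(\theta',\psi_\delta)$. Parametrize the great circle $q\cdot m_\delta=0$ by

$$q_\beta=(\cos\delta\cos\beta,\ \sin\delta\cos\beta,\ \sin\beta).$$

The point $q(\theta_\alpha,\psi_\delta)=q_{\beta_0}$ has cost $\Phi(\theta_\alpha)-\Phi(\theta')$. It satisfies $\cos\delta\sin\beta_0=a/\sqrt2$ and $\cot\beta_0=\sqrt2\cot\theta_\alpha$.

The geodesic from $p$ to $q_{\beta_0}$ is a meridian. So at $\beta_0$ we have $\partial_\beta d(p,q_\beta)=\partial_\beta\vartheta=1/\sqrt2$, and the derivative of the cost is

$$\kappa/\sqrt2-\sqrt2\cot\theta_\alpha>0.$$

Decreasing $\beta$ decreases $\psi$, so the point stays in $\mathcal Q_\delta$. Hence $G(\theta')+\Phi(\theta')<\Phi(\theta_\alpha)=E_*$.

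By (9), $G(\theta)\le G(\theta')+\Phi(\theta')$ for $\theta\le\theta'$, and $G(\theta)\le E_*-\Phi(\theta')$ for $\theta\ge\theta'$. Both bounds are strictly below $E_*$.

**Case $\alpha<\alpha_2$.** We first show that $G(\theta)<\Psi(s(\theta))$ for $0<\theta<\theta_\alpha$. The minimizer in (4) gives a $\delta$ for which $p=q(\theta,\psi_\delta)$ satisfies $p\cdot m_\delta=\sin s$, where $s=s(\theta)$. Consider the foot of the perpendicular,

$$q=(p-\sin s\;m_\delta)/\cos s.$$

It has $d(p,q)=s$ and $q_3=p_3/\cos s$, so its cost is $\Psi(s)$. Its longitude is strictly smaller than $\psi_\delta$, and $q_2>0$.

We can therefore slide $q$ along the circle $q\cdot m_\delta=0$, within $\mathcal Q_\delta$, so that $q_3$ increases to first order. The distance from $p$ changes only to second order. This proves the strict inequality.

For $\theta\le\theta_*$, (9) gives $G(\theta)\le G(\theta_*)+\Phi(\theta_*)<E_*$. For $\theta\ge\theta_*$, we have $G(\theta)\le\Psi(s(\theta_*))=E_*-\Phi(\theta_*)<E_*$. Both bounds are independent of $\theta$, so $E_{\rm eq}<E_*$. ∎

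The proof suggests an interpretation of the gap. In equilibrium, an escaping state can slide along a face toward larger entropy, and no energy can oppose both this motion and the approach to the face at full strength. The driven network of Appendix C applies the whole force against whichever threat is currently greater. No potential has to connect these choices.

## 5 Conclusion

At bounded force, the geometric entropy fixes the capacity at $\frac12\ln(1+F^2/T^2)$. Energy functions reach this capacity, and breaking detailed balance cannot raise it. For random patterns with nearest-pattern readout, energy functions also attain the best lifetime exponent precisely when the load is at least $\frac12\ln(1+F^2/4T^2)$.

The results assume overdamped dynamics, isotropic noise and a pointwise force bound. Lifetime means the time to the first readout error, and we determine its exponential rate without prefactors. We do not limit the dissipation or the cost of computing the force. Below $\alpha_2$, we do not determine the optimum over designed patterns or other readouts.

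## Impact Statement

This is a mathematical study that uses no data. Its bounds may serve as benchmarks for noisy analog memories.

## Appendix A. Derivation of the Margin Identities

We prove Lemma 3. The numerator of $\ell$ is at least $\cos\theta-R$, with equality at $z=R(\cos\theta,\sin\theta)$. Hence $r>0$ on $[0,\theta_\alpha)$ and $r(\theta_\alpha)=0$. Also $r(0)=\sqrt{(1-R)/2}=\sin(\theta_\alpha/2)$.

The substitution $(u,v)=(1-z_1,-z_2)/\sqrt{2(1-z_1)}$ maps the disc $|z|\le R$ onto

$$O=\Big\{u>0,\ \ u^2+v^2+\frac{a^2}{4u^2}\le1\Big\},$$

and gives $r(\theta)=\min_O(u\cos\theta+v\sin\theta)$. The defining function of $O$ has positive definite Hessian and minimum $a<1$. So $O$ is a convex body with smooth, positively curved boundary.

Therefore $r$ is smooth, and the minimizer is a unique boundary point. By symmetry it has $v\le0$ for $0<\theta<\pi$. At the minimizer,

$$r'=-u\sin\theta+v\cos\theta,\qquad u=r\cos\theta-r'\sin\theta,\qquad u^2+v^2=r^2+r'^2.$$

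**(a)** The Lagrange condition reads $r'=-a^2\sin\theta/(4u^3)<0$. Combining it with the equation of the boundary gives

$$-ur'=(1-r^2-r'^2)\sin\theta.$$

Substituting $r=\sin s$ and $r'=-c\cos s$ yields $ch_0h_1+c^2=1-c^2$. The bound on $c$ follows because $h_0h_1\ge0$.

**(b)** We have $(r/\cos\theta)'=v/\cos^2\theta\le0$. This gives both assertions.

**(c)** The value of $\rho(\theta_\alpha)$ follows from (a), and $\rho-h_0=c(h_0-h_1)/(1-c)>0$. Now differentiate (a), using $h_0'=-(1+h_0^2)$ and $h_1'=-c(1+h_1^2)$. Eliminating $h_0h_1$ by (a) gives

$$c'=\frac{c(1-c^2)(h_0+2ch_1)}{1+2c^2}.$$

It follows that

$$(1-c)\rho'=-(1+h_0^2)+c^2(1+h_1^2)+\frac{c(1+c)}{1+2c^2}(h_0+2ch_1)(h_0-h_1).$$

The fraction is at most $2/3$, and $(h_0+2ch_1)(h_0-h_1)\le(h_0+2h_1)(h_0-h_1)\le\frac98h_0^2$. Also $c^2h_1^2\le c^4h_0^2\le h_0^2/4$. Thus $(1-c)\rho'\le c^2-1<0$. ∎

## Appendix B. Derivation of the Capacity Bound

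We prove Theorem 1. All but $M/N$ of the sets have measure at most $N/M$. Let $D$ be one of them. The cap of the same measure has radius $\theta_D\le\theta_\alpha+o(1)$. By exhaustion we may assume that $D$ is smooth.

The mean exit time $u$ then solves $-\Delta u=N+Nb\cdot\nabla u$ in $D$, with zero boundary values. Let $\Gamma(\vartheta)$ be the measure of a cap of radius $\vartheta$, so that $\Gamma'\propto\sin^{N-2}\vartheta$. For $0<t<\max u$, define

$$\Gamma(\vartheta(t))=\sigma(u>t),\qquad J(t)=\int_{u>t}|\nabla u|\,d\sigma,\qquad Z(t)=N\Gamma(\vartheta(t))+N\kappa J(t).$$

Testing the equation with $(u-t)_+$ and differentiating gives $-\frac d{dt}\int_{u>t}|\nabla u|^2d\sigma\le Z(t)$ for almost every $t$.

By the coarea formula, $J$ is absolutely continuous and $-J'(t)$ is the perimeter of $\{u>t\}$. Caps minimize perimeter at given measure (Lévy's inequality), so $-J'\ge\Gamma'(\vartheta)$. Cauchy–Schwarz gives $J'^2\le Z\,\Gamma'(\vartheta)(-\vartheta')$. Together,

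$$\Gamma'(\vartheta)\le-J'\le Z\cdot(-\vartheta'). \tag{12}$$

Apply Gronwall's inequality to the second bound, starting from $J(\max u)=0$. Since $\vartheta$ is nonincreasing, we obtain

$$J(t)\le N\int_0^{\vartheta(t)}\Gamma(y)e^{N\kappa(\vartheta(t)-y)}dy.$$

Integration by parts then gives $Z(t)\le N\int_0^{\vartheta(t)}\Gamma'(y)e^{N\kappa(\vartheta(t)-y)}dy$. Integrating the inequality $1\le Z\cdot(-\vartheta')/\Gamma'(\vartheta)$ from (12) over $t$ yields

$$\max u\le N\int_0^{\theta_D}\!\!\int_0^\vartheta e^{(N-2)[\Phi(\vartheta)-\Phi(y)]+2\kappa(\vartheta-y)}\,dy\,d\vartheta.$$

If $\alpha>\alpha_c$, then $\Phi'\le-c_0$ on $(0,\theta_D]$ for large $N$, and the right side is bounded. Otherwise use $\Phi(\vartheta)-\Phi(y)\le\Phi_+(\theta_D)$. ∎

## Appendix C. Derivation of the Optimal Exponent over All Networks

We prove Theorem 2, working on the event of Lemma 2.

### C.1 Upper bound

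By Lemma 1, from any starting point the process reaches $\{\theta\ge\theta_*\}$ by time $t_0$ with probability at least $e^{-N(\Phi(\theta_*)+\varepsilon)}$.

Let $z_*$ be the minimizer in (4) at $\theta_*$. Its second coordinate is nonnegative, so $\ell(\theta,z_*)\le r(\theta_*)$ for all $\theta\in[\theta_*,\pi]$. By Lemma 2(a) and (3), every state $x$ with $\theta\ge\theta_*$ therefore has a competitor $\nu$ with

$$d(x,m_\nu)\ge\pi/2-s(\theta_*)-\varepsilon.$$

Since $\tan s(\theta_*)<\kappa$, we have $\pi/2-s(\theta_*)>\theta_T$. Apply Lemma 1 again, with center $m_\nu$ and $\theta_2=\pi/2$. The process leaves $V$ within a further time $t_0$ with probability at least $e^{-N(\Psi(s(\theta_*))+C\varepsilon)}$.

So from every starting point, exit occurs by time $2t_0$ with probability at least $e^{-N(E_*+C\varepsilon)}$. Iterating proves (U).

### C.2 Construction of the network

Fix a small $\zeta>0$, and then a much smaller $\varepsilon>0$. Below, $o(1)$ denotes a quantity that vanishes uniformly as $N\to\infty$ and then $\varepsilon\to0$, with $\zeta$ fixed.

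Call $\xi$ *regular* if $\xi\cdot m_\nu\ge r(\varepsilon)$ for all competitors. This means that none lies closer than the angle $2s(\varepsilon)$, which is less than $\theta_\alpha$. A given pattern fails to be regular with probability at most $e^{-c_0N}$. By Markov's inequality, all but $o(M)$ patterns are regular with probability tending to one.

On the closed cell of a regular pattern, put $m_0=\xi$ and

$$\vartheta_0(x)=d(x,\xi),\qquad \vartheta_\nu(x)=r^{-1}(x\cdot m_\nu)-2\varepsilon,$$

where $r^{-1}$ is extended by $0$ above $r(0)$. Define $\Theta(x)$ as the unique solution of

$$\sum_j\big(\vartheta_j(x)-\Theta+\varepsilon\big)_+^3=\varepsilon^3, \tag{13}$$

where $j$ runs over $0$ and all competitors. This is a smoothed maximum with compact support, of the kind used in entmax (Peters et al., 2019). Compact support prevents the exponentially many distant faces from contributing.

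The function $\Theta$ is continuous, and $\max_j\vartheta_j\le\Theta\le\max_j\vartheta_j+\varepsilon$. We have $\Theta(\xi)=0$, and $\Theta\ge\theta_\alpha-2\varepsilon$ on $\partial V$. By the implicit function theorem, $\Theta$ is $C^2$ near

$$\mathcal R=\{\theta_T+\zeta\le\Theta\le\theta_\alpha-\zeta\}.$$

We show below that $\nabla\Theta\neq0$ on $\mathcal R$. Define

$$b=-\kappa\,\nabla\Theta/|\nabla\Theta|\quad\text{on }\mathcal R.$$

Everywhere else, let $b$ have size $\kappa$ and point toward the nearest pattern, with $b=0$ on the null set where this is undefined. The cells are disjoint, so this defines one network for all memories.

### C.3 Estimates at the corners

Fix $x\in\mathcal R$. Call $j$ *active* if its term in (13) is positive, so that $\Theta-\varepsilon<\vartheta_j\le\Theta$.

**Few indices are active.** Since $\Theta\ge\vartheta_0$, an active competitor satisfies $x\cdot m_\nu<r(\vartheta_0+\varepsilon)$. The function $r$ is strictly decreasing, and $\ell$ is uniformly continuous near the disc $|z|\le R$. So (3) and (4) force $|\Pi_x\xi^\nu|>R+\varepsilon'$, for some $\varepsilon'>0$ independent of $x$ and $N$. By Lemma 2(b), at most $K+1$ indices are active.

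**Derivatives of $\Theta$.** Each active $\vartheta_j$ is a smooth function of $x\cdot m_j$, with derivative $-k_j$, where

$$k_0=1/\sin\vartheta_0,\qquad k_\nu=1/|r'(\vartheta_\nu+2\varepsilon)|.$$

Thus $\nabla\vartheta_j$ is the tangential part of $-k_jm_j$, and $\Delta\vartheta_j=(N-1)k_j\,x\cdot m_j+O(1)$.

Let $t_j=(\vartheta_j-\Theta+\varepsilon)_+/\varepsilon\in[0,1]$ and $\lambda_j=t_j^2/\sum_it_i^2$. Note that $\sum t_i^2\ge\sum t_i^3=1$. Differentiating (13) gives

$$\nabla\Theta=\sum_j\lambda_j\nabla\vartheta_j,\qquad \Delta\Theta=\sum_j\lambda_j\Delta\vartheta_j+\frac{2\sum_jt_j|\nabla\vartheta_j-\nabla\Theta|^2}{\varepsilon\sum_jt_j^2}.$$

The last term is $O(K/\varepsilon)$. Put

$$P=\sum_j\lambda_jk_jm_j,\qquad Q=P\cdot x,\qquad g=|\nabla\Theta|.$$

Then $|P|^2=g^2+Q^2$ and $\Delta\Theta/N=Q+o(1)$.

**The key inequality.** Evaluate $\omega,c,h_0,h_1$ at $\Theta$. We claim that

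$$\omega g^2+Q-\kappa g\le o(1),\qquad g\ge c_0, \tag{14}$$

with $c_0>0$ independent of $\varepsilon$.

For an active index, put $g_j=|\nabla\vartheta_j|$ and $Q_j=k_j\,x\cdot m_j$. Up to $o(1)$,

$$(g_0,Q_0)=(1,h_0),\qquad (g_\nu,Q_\nu)=(1/c,\ h_1/c).$$

By the definition of $\omega$, each pair satisfies $\omega g_j^2+Q_j-\kappa g_j\le o(1)$. By Jensen's inequality, the convex polynomial

$$W(y)=\omega y^2+Q-\kappa y$$

is at most $o(1)$ at $\bar g=\sum\lambda_jg_j$. The triangle inequality gives $g\le\bar g$.

We also need a lower bound on $g$, because gradients partly cancel at corners. Every active index satisfies

$$x\cdot m_j\le\cos\Theta\;(\xi\cdot m_j)+o(1).$$

This is immediate for $j=0$. For a competitor it follows from $r(\Theta)\le r(0)\cos\Theta$ and regularity. Summing with weights $\lambda_jk_j$ gives

$$Q\le|P|\cos\Theta+o(1)=\sqrt{g^2+Q^2}\,\cos\Theta+o(1).$$

On $\mathcal R$, both $h_0$ and $h_1/c$ are bounded above and away from zero, and hence so is $Q$. Therefore

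$$g\ge\underline g-o(1),\qquad \underline g:=Q/h_0\ge c_0.$$

Since $h_1/c\le h_0$, we have $\underline g\le1+o(1)$. Hence

$$W(\underline g)=\underline g\,(\omega\underline g+h_0-\kappa)\le o(1).$$

So $W\le o(1)$ at both $\underline g$ and $\bar g$. Convexity gives (14).

### C.4 Lifetime and retrieval from a cue

Choose a smooth function $\tilde\omega$ that vanishes up to $\theta_T+\zeta$ and satisfies $0<\tilde\omega\le(1-\zeta)\omega$ on $(\theta_T+\zeta,\theta_\alpha-\zeta]$. By (7), we can arrange that $\Omega(\theta)=\int_0^\theta\tilde\omega$ satisfies $\Omega(\theta_\alpha-\zeta)\ge E_*-C\zeta$, with $C$ independent of $\zeta$.

Let $Y=e^{N\Omega(\Theta)}$. It equals $1$ on $\{\Theta\le\theta_T+\zeta\}$. On $\mathcal R$, for small $\varepsilon$ and large $N$, (14) gives

$$\frac{LY}Y=N\tilde\omega\Big[\tilde\omega g^2+\frac{\Delta\Theta}N-\kappa g\Big]+\tilde\omega'g^2\le-c_0N\tilde\omega+C.$$

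Thus $LY\le0$ where $\Theta\ge\theta_T+2\zeta$, and $LY\le Ce^{N\kappa\zeta}$ where $\Theta\le\theta_T+2\zeta$.

The process must reach $\{\Theta=\theta_\alpha-\zeta\}$ before it leaves $V$. Dynkin's formula therefore gives, whenever $\Theta(x)\le\theta_T+\zeta$,

$$\mathbb P_x(\tau_\mu\le t)\le(1+Ct)\,e^{N[\kappa\zeta-\Omega(\theta_\alpha-\zeta)]}. \tag{15}$$

Taking $x=\xi$ and $\zeta$ small proves (A), and also the cue statement for $\theta_0=0$.

For $0<\theta_0<\theta_\alpha$, take $\zeta<\theta_\alpha-\theta_0$. Let $\tilde X$ start at the cue and be driven by the force of size $\kappa$ toward $\xi=\xi^1$ everywhere. This process is independent of the other patterns. Its angle obeys

$$d\theta=\big((1-2/N)\cot\theta-\kappa\big)dt+\sqrt{2/N}\,dB.$$

With probability tending to one, the angle stays below $\theta_\alpha-\zeta$ up to a suitable fixed time $t_1$, and is below $\theta_T+\zeta$ at that time.

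Sample $\tilde X$ at $N$ equally spaced times in $[0,t_1]$. For any fixed $\varepsilon''>0$, a union bound shows that all competitors have $|\Pi_x\xi^\nu|\le R+\varepsilon''$ at all sampled states $x$, with probability tending to one.

Also $\mathbb E|\tilde X_t-\tilde X_{t'}|^4\le C|t-t'|^2$ on $[0,t_1]$, uniformly in $N$. By Kolmogorov's criterion, the largest oscillation between sampled times tends to zero in probability.

For small $\varepsilon''$, it follows that $x\cdot m_\nu>r(\vartheta_0(x)+\varepsilon)>0$ along the whole path, for every competitor. On this open set, $\Theta=\vartheta_0$ and our network coincides with the radial force. So $X$ can be coupled to equal $\tilde X$ up to time $t_1$ with probability tending to one. Applying (15) at time $t_1$ completes the proof. ∎

## Appendix D. Derivation of the Optimal Exponent over Energy Functions

We prove Theorem 3. Positivity was shown in (11).

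### D.1 Reduction and coordinates

For $b=-\nabla U$, the principal Dirichlet eigenvalue of $-L$ on the cell is

$$\lambda=\inf_{f\in H_0^1(V)}\frac{\int|\nabla f|^2e^{-NU}d\sigma}{N\int f^2e^{-NU}d\sigma}.$$

It determines the lifetime up to polynomial factors:

$$1/\lambda\le\mathcal L_\mu\le N+CN^2/\lambda. \tag{16}$$

The first bound holds because the $L^\infty$ norm of the Green operator is at least its eigenvalue $1/\lambda$.

For the second, note that the force-free transition density at time $N$ is at most $\sum_{l\ge0}N^le^{-l(N-1)}\le2$, by its expansion in spherical harmonics. Girsanov's theorem and Cauchy–Schwarz then give $\mathbb E_xh(X_N)\le e^{CN^2}\|h\|_{L^2(\sigma)}$. The Gibbs density lies between $e^{-\pi\kappa N}$ and $e^{\pi\kappa N}$. Taking $h(y)=\mathbb P_y(\tau_\mu>t)$, we get $\mathbb P_x(\tau_\mu>N+t)\le e^{CN^2-\lambda t}$. Integrating this tail bound proves (16).

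Given a competitor $\xi^\nu=\cos2\delta\,\xi+\sin2\delta\,e$, write

$$x=p_1\xi+p_2e+p_3w,\qquad p_3\ge0,$$

where $w$ is a unit vector orthogonal to $\xi$ and $e$. Then $p(x)=q(\theta,\psi)$, with the angles of Section 3.2, and $x\cdot m_\nu=p(x)\cdot m_\delta$. The map $x\mapsto p(x)$ is $1$-Lipschitz. Under $\sigma$, the vector $w$ is uniform and independent of $p$, and $p$ has density $\frac{N-2}{2\pi}p_3^{N-3}$ on the upper hemisphere.

### D.2 Upper bound

We use a continuous version of the path method of Diaconis and Stroock (1991). The paths will not depend on $U$.

Fix a small $\zeta>0$ and $\theta\in[\zeta,\theta_\alpha]$. Choose $\delta$ and $q\in\mathcal Q_\delta$ with cost at most $E_{\rm eq}+2\zeta$ and with $q\cdot m_\delta<0$. Strict inequality can be arranged by slightly increasing the polar angle of $q$.

Let $\gamma(t)$, $0\le t\le t_q$, be the shortest unit-speed arc from $q(\theta,\psi_\delta)$ to $q$. By convexity, it stays in the open upper hemisphere and in the lune $0\le\psi\le\psi_\delta$. Since $\gamma_3''=-\gamma_3$, the function $\ln\gamma_3$ is concave. Hence

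$$\kappa t-\ln\frac{\gamma_3(t)}{\gamma_3(0)}\le E_{\rm eq}+2\zeta\qquad(0\le t\le t_q), \tag{17}$$

because the left side is convex and satisfies the bound at both ends.

Let $\varrho_t$ be the rotation of the two-sphere by angle $t$ along this arc. For each competitor whose half-angle is within $\varepsilon$ of $\delta$, define

$$B_\nu=\{x:\ d(p(x),\gamma(0))<\varepsilon\},\qquad T_t^\nu:(p,w)\mapsto(\varrho_tp,w).$$

The curves $t\mapsto T_t^\nu x$ have speed at most one. For $\varepsilon$ small, independently of $N$, and for $N$ large, four properties hold.

1. The set $T^\nu_{t_q}B_\nu$ is disjoint from $V$, because $q\cdot m_\delta<0$.
2. The Jacobian of $T_t^\nu$ on $B_\nu$ is $((\varrho_tp)_3/p_3)^{N-3}$. By (17), it is at least $e^{N(\kappa t-E_{\rm eq}-3\zeta)}$.
3. For each $t$, any point $y$ lies in at most $e^{\zeta N}$ of the sets $T_t^\nu B_\nu$. Indeed, membership puts $p(y)$ within $\varepsilon$ of $\gamma(t)$, where $\sin2\delta\sin\psi\le a$. By (3), $|\Pi_y\xi^\nu|$ is then at least $R$ minus an error that vanishes with $\varepsilon$. Lemma 2(c) applies.
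4. The sets $B_\nu$ cover all states whose angle from $\xi$ lies in an open interval around $\theta$, independent of $N$. This is Lemma 2(a) with $z=(\cos2\delta,\sin2\delta\cos\psi_\delta)$.

Let $f$ be smooth with compact support in $V$. For $x\in B_\nu$, property 1 gives

$$f(x)^2\le\pi\int_0^{t_q}|\nabla f(T_t^\nu x)|^2dt.$$

The Lipschitz bound gives $e^{-NU(x)}\le e^{N\kappa t}e^{-NU(T_t^\nu x)}$. Change variables using property 2, and sum over $\nu$ using property 3. The result is

$$\int_{\bigcup B_\nu}f^2e^{-NU}d\sigma\le\pi^2e^{N(E_{\rm eq}+4\zeta)}\int|\nabla f|^2e^{-NU}d\sigma. \tag{18}$$

Finitely many of the intervals in property 4 cover $[\zeta,\theta_\alpha]$, and hence a slightly larger interval. By Lemma 2(a), every $x\in V$ has angle at most $\theta_\alpha+o(1)$ from $\xi$. So (18) holds, with a larger constant, for the integral over all states of angle at least $\zeta$.

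Move each remaining state radially outward by $\zeta$. Along the way the Jacobian is at least one, and the Gibbs weight changes by a factor of at most $e^{N\kappa\zeta}$. The same argument bounds their contribution by

$$Ce^{N\kappa\zeta}\Big(\int_{d(x,\xi)\ge\zeta}f^2e^{-NU}d\sigma+\int|\nabla f|^2e^{-NU}d\sigma\Big).$$

Thus $1/\lambda\le CN\,e^{N(E_{\rm eq}+(4+\kappa)\zeta)}$, simultaneously for all $U$ and all cells. With (16), this proves (U).

### D.3 Construction of the energy

Since $G(\theta_\alpha)\le0<E_{\rm eq}$, we can fix $\theta<\theta_\alpha$ with $G(\theta)$ arbitrarily close to $E_{\rm eq}$. For small $\varepsilon$, define

$$A_\mu=\big\{x:\ |d(x,\xi^\mu)-\theta|\le\varepsilon,\ \ |\Pi_x\xi^\nu|\le R+\varepsilon\ \text{ for all }\nu\ne\mu\big\},\qquad U=\kappa\,d\Big(x,\bigcup_\mu A_\mu\Big).$$

Here $\Pi_x$ and the normals $m_\nu$ refer to the target $\xi^\mu$. As before, $o(1)$ vanishes as $N\to\infty$ and then $\varepsilon\to0$.

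The expected fraction of the shell $|d(x,\xi^\mu)-\theta|\le\varepsilon$ that is excluded from $A_\mu$ is at most $e^{-c_0N}$. So, with probability tending to one, $\sigma(A_\mu)\ge\sin^N\theta$ for all but $o(M)$ indices.

On $A_\mu$, equations (3) and (4) give $x\cdot m_\nu\ge r(\theta)-o(1)>\varepsilon$. Use the test function $f=\min\{1,(\min_\nu x\cdot m_\nu)_+/\varepsilon\}$, which equals one on $A_\mu$. It gives

$$\lambda_\mu\le\frac1{N\varepsilon^2\sigma(A_\mu)}\int_{\Lambda_\mu}e^{-NU}d\sigma,\qquad \Lambda_\mu=\{x\in V_\mu:\ \min_\nu x\cdot m_\nu\le\varepsilon\}. \tag{19}$$

The layers $\Lambda_\mu$ are disjoint. A point in any layer satisfies $\min_\nu x\cdot m_\nu\le\varepsilon$ for *every* target, since it lies either in that target's layer or outside its cell. Also $e^{-NU}\le\sum_\mu e^{-N\kappa d(x,A_\mu)}$. Hence

$$\sum_\mu\int_{\Lambda_\mu}e^{-NU}d\sigma\le\sum_\mu I_\mu,\qquad I_\mu=\int\mathbf 1\{\min_\nu x\cdot m_\nu\le\varepsilon\}\,e^{-N\kappa d(x,A_\mu)}d\sigma.$$

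We claim that

$$\mathbb E I_\mu\le e^{N(\ln\sin\theta-G(\theta)+o(1))}. \tag{20}$$

**States at angle $\vartheta\ge\theta_\alpha$.** Here $d(x,A_\mu)\ge\vartheta-\theta-\varepsilon$, and $\Phi$ increases beyond $\theta_\alpha$. Their contribution is therefore at most

$$e^{N(\ln\sin\theta-\Phi(\theta_\alpha)+\Phi(\theta)+o(1))}.$$

By (9), this satisfies (20).

**States at angle $\vartheta\le\theta_\alpha$.** Use a union bound over competitors. A competitor's half-angle $\delta$ has density at most $CN\sin^{N-2}2\delta$. In its coordinates, every point of $A_\mu$ is mapped to some $p'=q(\theta',\psi')$ with

$$|\theta'-\theta|\le\varepsilon,\qquad \sin^22\delta\,\sin^2\psi'\ge1-(R+\varepsilon)^2. \tag{21}$$

The coordinate map is $1$-Lipschitz and $M\le a^{-N}$. So the expected contribution is at most $CN^2\,\Xi_\varepsilon^{N-3}$, where

$$\Xi_\varepsilon=\max\ \frac{\sin2\delta}a\;q_3\;e^{-\kappa d(p',q)}.$$

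The maximum is over $\delta\in[0,\pi/2]$, over $p'$ satisfying (21), and over $q=q(\vartheta,\psi)$ with $\vartheta\le\theta_\alpha$ and $q\cdot m_\delta\le\varepsilon$. These constraint sets are compact and nested, and the objective is continuous. Hence $\Xi_\varepsilon\to\Xi_0$ as $\varepsilon\to0$.

At $\varepsilon=0$, condition (21) gives $\sin2\delta\ge a$, $\theta'=\theta$ and $\psi'\ge\psi_\delta$. By (10), $\psi\le\psi_\delta$, so $q\in\mathcal Q_\delta$ whenever $q_3>0$.

At fixed polar angles, distance increases with the difference in longitude. Therefore $d(p',q)\ge d(q(\theta,\psi_\delta),q)$. Since $\sin2\delta/a=1/\sin\psi_\delta$, definition (8) yields

$$\Xi_0\le\sin\theta\;e^{-G(\theta)}.$$

This proves (20).

By (20) and Markov's inequality, with probability tending to one, all but $o(M)$ layers have $\int_{\Lambda_\mu}e^{-NU}d\sigma\le e^{N(\ln\sin\theta-G(\theta)+o(1))}$. Together with (19) and (16), this gives

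$$\mathcal L_\mu\ge e^{N(G(\theta)-o(1))}$$

for all but $o(M)$ memories, which proves (A). ∎
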